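# Efficient learning equilibrium does not scale to many players, even with a mediator

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning equilibrium is a profile of learning algorithms from which no agent wishes to deviate, whichever game is being played. Brafman and Tennenholtz constructed one for repeated games with perfect monitoring. Its convergence time is polynomial in the size of the payoff table, which is $k^n$ for $n$ players with $k$ actions. We show that this dependence is unavoidable. For payoffs in $[0,1]$ and $k\ge n^2$, reducing the gain from deviation to $1/n^2$ takes at least $k^{(1/4-o(1))n}$ rounds. This holds with a trusted mediator, private communication, side payments and unlimited computation, in constant-sum games described by $O(n\log k)$ bits. For $k=n$, every fixed bound below 1 on the gain requires $n^{\Omega(\log n)}$ rounds. Conversely, when $k$ is superpolynomial in $n$, a computationally unrestricted mediator can reduce the gain to $1/n^2$ in $k^{(1/2+o(1))n}$ rounds.

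*Keywords:* Learning equilibrium; Ex-post equilibrium; Multi-agent learning; Repeated games; Succinct games; Lower bounds

## 1. Introduction

There are two things one may ask of learning agents in an unknown game. One is that they *learn an equilibrium*, provided that all of them run their algorithms. The other is that the algorithms *be in equilibrium*, so that nobody profits from running something else. Brafman and Tennenholtz [8] argued that the second is the right requirement for agents built by different designers. They added that it should take effect after polynomially many rounds, and called the resulting notion *efficient learning equilibrium* (ELE).

Their main positive result is that an ELE exists for two players who observe all actions and payoffs. The players visit every entry of the payoff table and punish anyone who interferes. The method extends to $n$ players who can communicate, but the table then has $k^n$ entries. They identify this as its main drawback, and leave succinctly represented games untreated [8, Section 8.3].

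There is good reason to hope for something faster. Obedient agents can learn an approximate correlated equilibrium from polynomially many entries of the table [13,14]. A mediator can then implement it, and can also coordinate punishments. The known hardness results for repeated games and independent learning [6,11] rest on the difficulty of finding Nash equilibria, which such a mediator never needs to do. So is making learning rational much more expensive than learning itself?

We show that it is exponentially more expensive. Let $T(n,k,\varepsilon)$ be the number of rounds needed before no deviation gains more than $\varepsilon$ per round, given perfect monitoring, payoffs in $[0,1]$ and a trusted mediator.

1. *An exponential lower bound.* For $k\ge n^2$ we have $T(n,k,1/n^2)\ge k^{(1/4-o(1))n}$. For fixed $n$ and $\varepsilon<1/2$, the exponent of $k$ is at least $(1-2\varepsilon)(n-1)/4$. The hard games are succinct, and no complexity assumption is used (Theorem 1).
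2. *No nontrivial guarantee in polynomial time.* For every fixed $\varepsilon<1$ we have $T(n,n,\varepsilon)\ge n^{\Omega(\log n)}$ (Theorem 2).
3. *A square-root upper bound.* When $k$ is superpolynomial in $n$, we have $T(n,k,1/n^2)\le k^{(1/2+o(1))n}$ (Theorem 3). This counts rounds of play, not computation.

In the last regime, the time needed for rational learning therefore lies between roughly the fourth root and the square root of the table size.

The obstacle is that a deviator controls part of what the others can observe. By refusing to use some of his actions, he can conceal the information needed to punish him. We construct constant-sum games in which every player can do this, and in which the payoffs that the players can secure in this way add up to more than is available.

Sections 2 and 3 set up the model, and Sections 4–6 establish the three results. Section 7 extends the lower bound to side payments, and to stochastic games with a constant number of actions. Section 8 discusses earlier work and what remains open.

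## 2. Basic notions

A *game* $G$ has $n\ge2$ players, each with an action set $A$ of size $k\ge2$, and payoff functions $u_i:A^n\to[0,1]$. Elements of $A^n$ are *joint actions*. We write $a_{-i}$ for $a$ without its $i$th coordinate, and extend payoffs to distributions by expectation.

The same game is played in every round, and initially the players do not know its payoffs. We assume *perfect monitoring* throughout: after each round, everybody sees the joint action and all the payoffs.

A *learning scheme* $\pi$ consists of an algorithm for each player and one for a *mediator*, defined on all histories. The mediator observes the play but takes no action in the game. The algorithms may share randomness, exchange private messages between rounds, and perform arbitrary computations. They may depend on $n$, $k$, the desired accuracy and the class of possible games, but not on $G$. An ordinary profile of learning algorithms is a special case.

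A *deviation* of player $i$ replaces his algorithm by another one, $\pi_i'$, which may use private coins. We write $U_i(G,\pi,t)$ for his expected average payoff in the first $t$ rounds. Logarithms denoted $\log$ are binary.

## 3. Learning time: definition

A scheme $\pi$ is *$\varepsilon$-stable at time $t$* for a class of games if

$$U_i(G,(\pi_i',\pi_{-i}),t)\le U_i(G,\pi,t)+\varepsilon$$

for every $G$ in the class, every player $i$ and every deviation $\pi_i'$. As in [8], this is an ex-post requirement: a single deviation that succeeds in a single game violates it.

For $\varepsilon>0$, the *learning time* $T(n,k,\varepsilon)$ is the least $T$ such that some scheme is $\varepsilon$-stable at all times $t\ge T$ for the class of all $n$-player, $k$-action games.

An ELE must make deviations unprofitable after polynomially many rounds, and must also reach a target value, such as a Nash equilibrium payoff. We retain only the first requirement, so our lower bounds apply to every choice of target. The failure probability allowed in [8] can be absorbed into $\varepsilon$, because payoffs are bounded. Thus an ELE for all games that is also efficient in the number of players would give $T(n,k,\varepsilon)\le\operatorname{poly}(n,k,1/\varepsilon)$.

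## 4. Efficient learning equilibrium: impossibility

**Theorem 1.** *The learning time satisfies the following bounds.*

(a) *If $n\ge3$, $k\ge n^2$ and $\varepsilon\le1/n^2$, then*
$$T(n,k,\varepsilon)\ge\frac{k^{(n-3)/4}}{n^2\,3^n}.$$

(b) *For fixed $n$ and $\varepsilon<1/2$, as $k\to\infty$,*
$$T(n,k,\varepsilon)\ge k^{(1-2\varepsilon)(n-1)/4-o(1)}.$$

(c) *There is an absolute constant $c>0$ such that, for $\varepsilon\le1/8$ and $k$ above an absolute constant,*
$$T(n,k,\varepsilon)\ge k^{c\min\{n,\ \sqrt k,\ (\log k)/\varepsilon\}}.$$

*Each bound already holds for a class of games that are described by $O(n\log k)$ bits and whose payoffs are computable in time polynomial in $n$ and $\log k$. In the class used for* (a), *every joint action gives payoff 0 to exactly one player and payoff 1 to all the others.*

Fix a prime power $q$, integers $1\le d\le N$, and a number $0<\theta<1/2$. For a point $s\in\mathbb F_q^2$ and a slope $\beta\in\mathbb F_q$, let

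$$L(s,\beta)=\{s+(x,\beta x):x\in\mathbb F_q\}$$

be the line through $s$ with that slope. The case $d=1$ of the following construction contains the whole idea.

**The inspection game:**

*Players.* There is an inspector, player 0, and there are $N$ workers, indexed by $\mathbb Z_N$. Worker $j$ owns the *slots* $(j,h)$ for $0\le h<d$. The $m=Nd$ slots are partitioned into the *batches*
$$E_b=\{(b+h,h):0\le h<d\},\qquad b\in\mathbb Z_N.$$
The slots in a batch have distinct owners.

*Secrets.* Each slot $e$ has a secret point $s_e\in\mathbb F_q^2$ and a secret slope $\varphi_e\in\mathbb F_q$. These are the only unknown parts of the game.

*Actions.* A worker chooses a point $y_e\in\mathbb F_q^2$ for each of his slots. The inspector chooses a batch $E_b$ and a slope $\beta_e$ for each $e\in E_b$.

*Alarm.* Let
$$\operatorname{on}(y)=|\{e:y_e\in L(s_e,\varphi_e)\}|,\qquad \operatorname{at}(y)=|\{e:y_e=s_e\}|.$$
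The *alarm* sounds if $\operatorname{on}(y)\ge2\theta m$ and $\operatorname{at}(y)<\theta m$.

*Payoffs.* A slot $e$ in the chosen batch *fails* if $y_e\notin L(s_e,\beta_e)$ or the alarm sounds. Owners of failed slots receive 0, and the other workers receive 1. The inspector receives the fraction of the batch that fails.

At every joint action,

$$d\,u_0+\sum_{\text{workers }j}u_j=N.\tag{1}$$

Each side has a natural defense. A worker who plays his secret points can be hurt only by the alarm, and sounding it requires the secret slopes. An inspector who uses only the secret slopes lets the others learn the lines $L(s_e,\varphi_e)$, but not where the secret points lie on them. If they put few points on these lines, many slots fail. If they put many points on them, the alarm sounds.

**Lemma 1.** *Choose all secrets independently and uniformly, and let $\eta=2^mq^{-\theta m}$. Against any scheme, the following hold for the average payoff over $t$ rounds, in expectation over the secrets and the play.*

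(i) *A worker who sends no messages and always plays his secret points obtains at least $1-t\eta$.*

(ii) *An inspector who sends no messages, chooses a fresh uniform batch in each round, and uses the slopes $\beta_e=\varphi_e$ obtains at least $1-2\theta-t\eta$.*

**Proof.** Among at most $m$ independent events, each of probability at most $1/q$, the probability that at least $\theta m$ occur is at most $\eta$. This follows from a union bound over subsets. In each part we compare the real run with an auxiliary run that uses the same secrets and coins.

(i) In the auxiliary run the alarm never sounds, so the deviating worker always receives 1. Nothing in this run depends on $\varphi$. Hence $\varphi$ is independent of the pair $(s,y)$, where $y$ denotes the points played in any given round.

If $y_e\ne s_e$, at most one value of $\varphi_e$ puts $y_e$ on $L(s_e,\varphi_e)$. The real alarm condition implies $\operatorname{on}(y)-\operatorname{at}(y)>\theta m$. It is therefore met in a given auxiliary round with probability at most $\eta$. Unless it is met in one of the $t$ auxiliary rounds, the two runs coincide. This proves (i).

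(ii) In the auxiliary run the alarm sounds whenever $\operatorname{on}(y)\ge2\theta m$. In each round the batch is uniform and independent of $y$ and the secrets. Conditional on these, the inspector's expected payoff is 1 if the alarm sounds. Otherwise it is $1-\operatorname{on}(y)/m>1-2\theta$.

Because the inspector uses the slopes $\varphi_e$, the entire auxiliary run is determined by the coins and the lines $L(s_e,\varphi_e)$. Conditional on the coins and the lines, the points $s_e$ are independent and uniform on their lines. Thus $\operatorname{at}(y)\ge\theta m$ has probability at most $\eta$ in each auxiliary round. When $\operatorname{at}(y)<\theta m$, the two alarm rules agree. The runs therefore coincide with probability at least $1-t\eta$. □

**Lemma 2.** *If a scheme is $\varepsilon$-stable at time $t$ for all inspection games with parameters $q,d,N,\theta$, then*

$$t\eta\ge\frac{d(1-2\theta)}{N+d}-\varepsilon.$$

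**Proof.** For each value of the secrets, the strategies of Lemma 1 are legitimate deviations. Apply stability to them and average over the secrets. When everyone follows the scheme, each worker must then obtain at least $1-t\eta-\varepsilon$, and the inspector at least $1-2\theta-t\eta-\varepsilon$. By (1),

$$N\ge N+d(1-2\theta)-(N+d)(t\eta+\varepsilon).\qquad\square$$

**Proof of Theorem 1.** Suppose that $1\le d\le N\le\min\{n-1,\sqrt k\}$ and $4^d\le k$. Let $q$ be the largest power of 2 with $q^{2d}\le k$. Workers have $q^{2d}\le k$ actions, and the inspector has $Nq^d\le k$. Duplicate actions, and add players who receive 0 and affect nobody, to obtain exactly $n$ players with $k$ actions. The two lemmas are unaffected.

The secrets occupy $3Nd\log q=O(n\log k)$ bits, and the payoffs are computed by elementary field operations. Since $q>k^{1/(2d)}/2$ and $2^{1+\theta}<3$, Lemma 2 gives

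$$T(n,k,\varepsilon)\ge\left(\frac{d(1-2\theta)}{N+d}-\varepsilon\right)k^{\theta N/2}\,3^{-Nd}.\tag{2}$$

For (a), take $d=1$, $N=n-1$ and $\theta=1/2-1/n$. The first factor in (2) is at least $1/n^2$, and $\theta N/2\ge(n-3)/4$. The single player who receives 0 is either the inspector or the inspected worker.

For (b), take $d=N=n-1$ and any fixed $0<\theta<1/2-\varepsilon$. The first and last factors in (2) are positive constants. Now let $\theta$ approach $1/2-\varepsilon$.

For (c), assume $k\ge2^{128}$ and put

$$d_0=\left\lfloor\frac{\log k}{32}\right\rfloor,\quad N=\left\lfloor\min\left\{n-1,\sqrt k,\frac{d_0}{8\varepsilon}\right\}\right\rfloor,\quad d=\min\{d_0,N\},\quad\theta=\frac14.$$

Whether $d=d_0$ or $d=N$, we have $\varepsilon\le d/(8N)$. The first factor in (2) is therefore at least $d/(4N)-\varepsilon\ge1/(8N)$. Also $3^d\le k^{1/16}$. Hence $T(n,k,\varepsilon)\ge k^{N/16}/(8N)\ge k^{N/64}$. □

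Notice that the deviations are stationary and ignore the history. The proof also excludes stability at each individual time below the bound, so knowing the horizon in advance does not help.

## 5. Weak stability requirements

Every scheme is 1-stable. A designer might hope to guarantee at least 0.99-stability in polynomial time. The inspection game does not exclude this, because its two sides can take turns winning. We exclude it by arranging many levels of inspectors, of which in effect only one can win at a time.

**Theorem 2.** *For every $\varepsilon<1$ there is $c>0$ such that, for all sufficiently large $n$ and $k$,*

$$T(n,k,\varepsilon)\ge k^{c\min\{n^c,\ \log k\}}.$$

*In particular, $T(n,n,\varepsilon)\ge n^{\Omega(\log n)}$.*

**Proof.** Put $\gamma=(1-\varepsilon)/3$, $D=\lceil1/\gamma\rceil$, $\theta=\gamma/(2D)$ and

$$N=\left\lfloor\min\left\{(n/2)^{1/D},\ \frac{\theta\log k}{16D}\right\}\right\rfloor.$$

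We may assume that $N$ is large. Let $q$ be the largest power of 2 with $q^{4ND}\le k$. Then $\log q\ge(\log k)/(8ND)\ge2/\theta$. We use inspection games with $d=N$, so every worker is inspected in every round, and

$$\eta=(2q^{-\theta})^{N^2}\le q^{-\theta N^2/2}\le k^{-\theta N/(16D)}.\tag{3}$$

*The game.* The players are the nodes of a complete $N$-ary tree with levels $0,\dots,D$. There are $n_0\le2N^D\le n$ of them. The children of a node form a *team*.

For each node $v$ and each team of proper descendants of $v$, there is a copy of the inspection game in which $v$ inspects that team. There are at most $Dn_0$ copies. Copies with the same inspector share their secret slopes. Apart from this, all secrets are independent and uniform.

A node chooses one inspector action, used in all the copies he inspects, and a separate worker action for each proper ancestor. This gives at most $Nq^Nq^{2ND}\le k$ actions. We pad the game as before.

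Let $w_v=1$ if $v$ fails in none of the copies in which he works, and $w_v=0$ otherwise. For each level $l$ below $v$, let $f_{v,l}$ be the fraction of his descendants on that level who fail his inspection. His payoff is

$$u_v=\max\Big\{0,\ w_v-\sum_{l\text{ below }v}(1-f_{v,l})\Big\}.$$

*What is available.* Within the subtree rooted at $v$, take the average payoff on each level, and let $R_v$ be the sum of these averages. We claim that $R_v\le1$. This is clear for leaves. If $v$ is internal and $u_v=0$, then $R_v$ is the average of the values $R$ of his children, and induction applies. If $u_v>0$, we use the fact that descendants who fail his inspection receive 0:

$$R_v\le u_v+\sum_l(1-f_{v,l})=w_v\le1.$$

Apply the claim to the root. At every joint action, a uniform player on a uniform level has expected payoff at most $1/(D+1)\le\gamma$.

*What a player can secure.* Let $v$ follow Lemma 1(i) in all his worker roles and Lemma 1(ii) as an inspector. Define an auxiliary run by disabling the alarm in every copy inspected by a proper ancestor of $v$, and using the alarm rule $\operatorname{on}(y)\ge2\theta m$ in every copy inspected by $v$.

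This run does not depend on the ancestors' secret slopes. It depends on the secret points of the copies inspected by $v$ only through their lines. Exactly as in Lemma 1, each modified alarm disagrees with its real rule with probability at most $\eta$ per auxiliary round.

In the auxiliary run, $w_v=1$ and $\mathbb E(1-f_{v,l})\le2\theta$. The deviation therefore has real expected average payoff at least

$$1-2\theta D-tDn_0\eta=1-\gamma-tDn_0\eta.$$

Stability at time $t$ now requires $1-\gamma-tDn_0\eta-\varepsilon\le\gamma$. Together with (3), this gives

$$t\ge\frac{\gamma}{2DN^D}\,k^{\theta N/(16D)}\ge k^{\theta N/(32D)}.$$

The last inequality holds for large $N$, since $k^{\theta N/(16D)}\ge2^{N^2}$. □

## 6. Learning in square-root time

Although a fixed power of the table size is necessary, the players need not explore the whole table.

**Theorem 3.** *For all $n,k\ge2$ and $0<\varepsilon\le1$,*

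$$T(n,k,\varepsilon)\le\operatorname{poly}(n,k,1/\varepsilon)\cdot(12/\varepsilon)^n\cdot(nk)^{\sqrt{n\ln(12/\varepsilon)}}\cdot k^{n/2}.$$

*Consequently, if $n\to\infty$ and $\log k/\log n\to\infty$, then*

$$k^{(1/4-o(1))n}\le T(n,k,1/n^2)\le k^{(1/2+o(1))n}.$$

The scheme uses the mediator and unrestricted computation. It provides stability, but does not promise Nash equilibrium payoffs.

The mediator first samples about $k^{n/2}$ joint actions. Suppose that each player has mixed actions that secure some payoff level against the sample. If these can be chosen with large total entropy, the sample already contains a way to give everyone nearly that level. Otherwise they are concentrated on about $k^{n/2}$ joint actions, which can be listed and explored. Crucially, a suitable list can be computed from just the actions that a deviator is willing to use.

Let

$$\delta=1/\lceil10/\varepsilon\rceil,\qquad H_0=\tfrac n2\ln k,\qquad\tau=\ln(nk)\sqrt{n\ln(1/\delta)},\qquad B=e^{H_0+\tau+1}.$$

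Let $Q$ be a multiset of $M=\lceil CB\delta^{-2}n^2k\ln(nk/\delta)\rceil$ independent uniform joint actions, where $C$ is a large absolute constant. Let $Q^+$ contain the joint actions that differ from a member of $Q$ in at most one coordinate. For a mixed action $p$, write $H(p)$ for its entropy in nats, and set

$$X_p(b)=\min\{\ln(1/p(b)),\ \ln(nk)\}.$$

An *aspiration* is a vector $\alpha\in\{0,\delta,\dots,1\}^n$. It is *attainable* if some distribution $\mu$ on $Q$ has $u_j(\mu)\ge\alpha_j-4\delta$ for all $j$. Define the polytope of mixed actions

$$C_j(\alpha)=\{p:u_j(p,a_{-j})\ge\alpha_j\text{ for all }a\in Q\}.$$

Now fix a player $i$ and a nonempty set $S\subseteq A$ of his actions. For each $j\ne i$, let $p_j$ maximize entropy in

$$\{p:u_j(p,a_{-j})\ge\alpha_j\text{ for all }a\in Q\text{ with }a_i\in S\}\ \supseteq\ C_j(\alpha).\tag{4}$$

Put

$$F_{i,S,\alpha}=\Big\{a_{-i}:\sum_{j\ne i}X_{p_j}(a_j)\le H_0+\tau\Big\},$$

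or $F_{i,S,\alpha}=\varnothing$ if some $p_j$ does not exist. The *punishment list* is

$$F_{i,S}=\{a_{-i}:a\in Q\}\cup\bigcup_\alpha F_{i,S,\alpha}.$$

Given $Q$, this list is determined by the payoffs at those members of $Q^+$ whose $i$th coordinate lies in $S$.

**The square-root scheme:**

The mediator recommends actions privately. The players obey and send no messages.

*Explore.* Draw $Q$. Play every joint action in $Q^+$, and then every joint action in $A\times F_{1,A}$. Let $\tilde u$ equal $u$ on the joint actions played so far, and 0 elsewhere.

*Plan.* Start with $\alpha=(1,\dots,1)$, and repeat the following until a distribution $\mu$ is selected.

1. If some $C_j(\alpha)$ is empty, lower that $\alpha_j$ by $\delta$.
2. Otherwise, if $\alpha$ is attainable, select a distribution $\mu$ witnessing this.
3. Otherwise, compute a Nash equilibrium $\sigma$ of $\tilde u$ with each player $j$ restricted to $C_j(\alpha)$. If $\tilde u_j(\sigma)\ge\alpha_j$ for all $j$, select $\mu=\sigma$. If not, lower by $\delta$ one coordinate with $\alpha_j>\tilde u_j(\sigma)$.

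*Play.* In each later round, recommend a fresh draw from $\mu$.

*Punish.* If at any stage a player $i$ disobeys, switch permanently to the following procedure and send him no further messages.

Let $S$ be the current set of actions $b$ such that every member of $Q^+$ with $i$th coordinate $b$ has been played. Call a joint action *pending* if it has not been played and lies in $Q^+$ or in $S\times F_{i,S}$.

In each round, with probability $\delta$, pick a uniform $b\in A$. If some pending joint action has $i$th coordinate $b$, recommend its other coordinates. In all other cases, recommend a draw from a minimax distribution against $i$ in the matrix $S\times F_{i,S}$, counting his unknown payoffs as 0. If $S$ is empty, this last recommendation is arbitrary.

The equilibrium in step 3 exists by Nash's theorem, applied to the vertices of the polytopes. Planning terminates because only positive coordinates are ever lowered. We break ties in a fixed way, so $Q$ and the game determine $\mu$. Counting unknown payoffs as 0 is the R-max device of [7,8].

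**Claim 1.** *Let $J=nkM+k^2\big(M+(1+1/\delta)^nB\big)$. The square-root scheme is $10\delta$-stable at every time $t\ge2kJ/\delta^2$.*

The proof is in Appendix A. Theorem 3 follows from the claim and Theorem 1(a), because $10\delta\le\varepsilon$ and $1+1/\delta\le12/\varepsilon$.

## 7. Pareto-ELE and stochastic games

A Pareto-ELE [8] allows the players to make voluntary payments to one another, which are added to their payoffs. This does not remove the obstacle.

**Theorem 4.** *The bound of Theorem 1(a) also holds for schemes with side payments.*

**Proof.** For $d=1$, identity (1) says that the total payoff is $n-1$. Payments preserve this total. The deviators of Lemma 1 pay nothing, and whatever they receive can only help them. The proof of Lemma 2 is unchanged. □

Theorem 1 needs the number of actions to grow. In a stochastic game, states can serve the same purpose. Here the players observe the state, and both payoffs and transitions are initially unknown.

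**Theorem 5.** *There is a class of $n$-player stochastic games with perfect monitoring, $O(n)$ states and a constant number of actions, for which the learning time at $\varepsilon=1/(8n)$ is $2^{\Omega(n)}$. Under every policy, these games return to their initial state every two steps.*

**Proof.** Take $N=n-1$, $d=1$, $q=256$ and $\theta=1/4$, so that $\eta=2^{-N}$. In the initial state the workers choose their points, and all payoffs are 0. Nature then picks a uniform worker $j$. The next state records $j$, his point, and whether the alarm sounded. In that state the inspector chooses a slope, the payoffs of the inspection game are paid, and play returns to the initial state. There are $1+2q^2N$ states and at most $q^2$ actions per player.

Let the deviating inspector use the secret slope of the selected worker. In the first auxiliary run of Lemma 1, the states do not depend on the secret slopes. In the second, they depend on the secrets only through the lines. Both lemmas therefore hold with rounds replaced by two-step cycles. Stability at time $2r$ bounds the gain per cycle by $2\varepsilon$, and hence requires

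$$r\ge\Big(\frac1{2n}-2\varepsilon\Big)2^N=\frac{2^{n-1}}{4n}.\qquad\square$$

## 8. Discussion

### 8.1. Related work

The closest work is [8], whose model we use. Our results are consistent with its existence theorem, and show that its exponential dependence on the number of players belongs to the solution concept. Later papers construct learning equilibria under weaker monitoring for symmetric games [9], auctions [2] and resource selection games [3]. Belief-free equilibrium [15] imposes a similar ex-post requirement, but is studied in the limit of patient players.

Borgs et al. [6] show that computing an equilibrium of a known repeated game with three or more players is PPAD-hard. Our inspector resembles their kibitzer, who also profits by singling out another player. Their obstacle is the lack of correlated punishment, which Halpern, Pass and Seeman [12] overcome cryptographically against bounded deviators. Our lower bounds grant perfect private correlation from the start.

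Exponential query bounds are known for approximate Nash equilibrium [4], and for correlated equilibrium when the algorithm must be exact or deterministic [14]. Foster, Golowich and Kakade [11] prove such a bound for no-regret sequences of product policies in Markov games. Anagnostides and Zheng [1] prove one for a refinement of correlated equilibrium. All of these restrict the distribution to be found or the method of finding it, whereas we accept any stable behavior. Algorithms such as V-learning [17] avoid exponential dependence on the number of agents, but assume that the agents follow them while learning.

Comparing two runs that agree until a rare event is a standard cryptographic technique [5]. The entropy inequality in Appendix A is a case of Csiszár's projection inequality [10], and the large-or-small entropy alternative is in the spirit of hard-core set arguments [16].

### 8.2. Withholding exploration

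The difficulty disappears if a deviator cannot completely avoid an action. Suppose that each chosen action is independently replaced by a uniform one with probability $\lambda$, where $0<\lambda\le\varepsilon/(8n)$, and that realized actions are observed. Then the learning time is polynomial in $n$, $k$, $1/\varepsilon$ and $1/\lambda$.

To see this, recall that a randomized algorithm can find an $\varepsilon/4$-correlated equilibrium, with failure probability at most $\varepsilon/4$, from $K=\operatorname{poly}(n,k,1/\varepsilon)$ payoff queries [13,14]. This is a distribution under which no player gains more than $\varepsilon/4$ by applying any function to his recommended action.

The mediator runs this algorithm, recommending each query until it is realized. Whatever one deviator does, each attempt succeeds with probability at least $(\lambda/k)(1-\lambda)^{n-1}\ge\lambda/(2k)$. The deviator can delay the output but cannot change it. The mediator then recommends independent draws from the output. The gain at time $t$ is at most $\varepsilon/2+2n\lambda+4kK/(\lambda t)$, which is at most $\varepsilon$ once $t\ge16kK/(\lambda\varepsilon)$.

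### 8.3. Open problems

We have not determined the constant between $1/4$ and $1/2$ in Theorem 3. For constant $\varepsilon$ and $k$ polynomial in $n$, our lower bound is only quasi-polynomial, and we do not know whether it is tight. Finally, our lower bounds do not cover repeated games with a fixed number of actions. With constantly many actions we obtain one only for stochastic games.

## Appendix A. Proof of Claim 1

We use three properties of the function $X_p$:

$$\sum_be^{-X_p(b)}\le1+\frac1n,\qquad\mathbb E_pX_p\ge H(p)-\frac1n,\qquad\mathbb E_\sigma X_p\le H(p).\tag{5}$$

The first two hold for every $p$. The third holds when $p$ maximizes entropy in a convex set containing $\sigma$.

The first follows from $e^{-X_p(b)}\le p(b)+1/(nk)$. For the second, truncation at an action $b$ with $p(b)<1/(nk)$ loses $p(b)\ln\frac1{nkp(b)}\le\frac1{nk}$. For the third, the derivative of entropy at $p$ towards $\sigma$ is $\mathbb E_\sigma\ln(1/p)-H(p)$, and it cannot be positive.

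The first property gives $|F_{i,S,\alpha}|\le e^{H_0+\tau}(1+1/n)^{n-1}\le B$. Hence $|F_{i,S}|\le M+(1+1/\delta)^nB$. Since $|Q^+|\le nkM$, exploration takes at most $J$ rounds.

By Hoeffding's inequality, a sum of at most $n$ independent variables in $[0,\ln(nk)]$ exceeds its mean by more than $\tau$ with probability at most $\delta$. The same holds for falling below its mean.

Fix the game. For a product distribution $p$ on joint actions, put

$$\bar p(a)=\min\{p(a),Bk^{-n}\},\qquad g_0(a)=1,\qquad g_j(a)=u_j(a)-u_j(p_j,a_{-j})\quad(1\le j\le n).$$

Call $Q$ *representative* if, for all such $p$ and all $0\le j\le n$,

$$\left|\frac{k^n}M\sum_{a\in Q}\bar p(a)g_j(a)-\sum_{a\in A^n}\bar p(a)g_j(a)\right|\le\delta.$$

**Lemma A.1.** *The sample $Q$ is representative with probability at least $1-\delta$.*

**Proof.** Fix $p$ and $j$. For uniform $a$, the variable $Z=k^n\bar p(a)g_j(a)$ satisfies $|Z|\le B$ and $\mathbb E|Z|\le1$, so $\mathbb EZ^2\le B$. By Bernstein's inequality, its sample mean errs by more than $\delta/2$ with probability at most $2\exp(-M\delta^2/(11B))$.

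Let $\rho=\delta/(4(n+1)k^n)$. Changing every factor of $p$ by at most $\rho$ in $\ell_1$ changes $Z$ pointwise by at most $k^n(n+1)\rho=\delta/4$. It therefore suffices to obtain error $\delta/2$ on a net of at most $(3/\rho)^{nk}$ product distributions. The logarithm of this number is $O(n^2k\ln(nk/\delta))$. A union bound completes the proof when $C$ is large enough. □

**Lemma A.2.** *Suppose that $Q$ is representative and $\alpha$ is not attainable. Let $S$ contain the support of some member of $C_i(\alpha)$. Then every product distribution $\sigma$ with $\sigma_j\in C_j(\alpha)$ for all $j$ satisfies*

$$\Pr_{a\sim\sigma}[a_{-i}\in F_{i,S}]\ge1-\delta.$$

**Proof.** Choose $p_i\in C_i(\alpha)$ supported on $S$. For $j\ne i$, let $p_j$ be the entropy maximizer from (4), and let $p$ be the product of all these distributions.

Suppose that $\sum_{j\ne i}H(p_j)>H_0$. By the second property in (5) and Hoeffding's inequality, with $p$-probability at least $1-\delta$ we have

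$$p(a)\le\exp\Big(-\sum_{j\ne i}X_{p_j}(a_j)\Big)\le e^{-H_0+\tau+1}=Bk^{-n}.$$

Thus $\sum_a(p(a)-\bar p(a))\le\delta$. For each player $j$ we have $\mathbb E_pg_j=0$ and $|g_j|\le1$, so $\sum_a\bar p(a)g_j(a)\ge-\delta$.

Give each $a\in Q$ the weight $k^n\bar p(a)/M$. Since $Q$ is representative, the total weight is at least $1-2\delta\ge1/2$, and the weighted sum of each $g_j$ is at least $-2\delta$. A point of positive weight has $a_i\in S$, and therefore satisfies $u_j(p_j,a_{-j})\ge\alpha_j$ for every $j$. Normalizing the weights gives a distribution on $Q$ with payoffs at least $\alpha_j-4\delta$. This contradicts the assumption on $\alpha$.

Hence $\sum_{j\ne i}H(p_j)\le H_0$. By (4) and the third property in (5), $\mathbb E_\sigma\sum_{j\ne i}X_{p_j}(a_j)\le H_0$. Hoeffding's inequality now gives $a_{-i}\in F_{i,S,\alpha}$ with probability at least $1-\delta$. □

Define the *punishment level* of player $i$ by

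$$P_i=\max_{\varnothing\ne S\subseteq A}\ \ \max_{p\text{ supported on }S}\ \ \min_{a_{-i}\in F_{i,S}}u_i(p,a_{-i}).$$

The mediator need not know this number.

**Lemma A.3.** *If $Q$ is representative, the selected distribution satisfies $u_i(\mu)\ge P_i-7\delta$ for all $i$.*

**Proof.** We show that planning maintains $P_i\le\alpha_i+3\delta$ for all $i$. This holds initially. Every punishment list contains the projection of $Q$, so

$$p\notin C_i(\alpha)\quad\Longrightarrow\quad\min_{a_{-i}\in F_{i,S}}u_i(p,a_{-i})<\alpha_i.\tag{6}$$

In step 1, (6) gives $P_j\le\alpha_j$, so lowering $\alpha_j$ preserves the invariant. In step 2, the invariant gives $u_i(\mu)\ge\alpha_i-4\delta\ge P_i-7\delta$.

Consider step 3. Apply Lemma A.2 to player 1 with $S=A$. Every product distribution $\sigma'$ with factors in the sets $C_j(\alpha)$ gives probability at least $1-\delta$ to explored joint actions. Hence $u_i(\sigma')\le\tilde u_i(\sigma')+\delta$ for all $i$.

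Now take any $i$ and $S$, and any $p\in C_i(\alpha)$ supported on $S$. Lemma A.2, the last inequality and the equilibrium property of $\sigma$ give, in turn,

$$\min_{a_{-i}\in F_{i,S}}u_i(p,a_{-i})\le u_i(p,\sigma_{-i})+\delta\le\tilde u_i(p,\sigma_{-i})+2\delta\le\tilde u_i(\sigma)+2\delta.$$

Together with (6), this shows that $P_i\le\max\{\alpha_i,\ \tilde u_i(\sigma)+2\delta\}$. If $\sigma$ is selected, then $P_i\le u_i(\sigma)+2\delta$. If instead $\alpha_j$ is lowered, then $P_j\le\alpha_j+2\delta$ beforehand, and the invariant is preserved. □

Call a punishment round *open* if the deviator's action is the $i$th coordinate of some pending joint action.

**Lemma A.4.** *For every $Q$ and every deviation of player $i$, the expected number of open rounds is at most $kJ/\delta$. In any other punishment round, his expected payoff, given the past and his action, is at most $P_i+\delta$.*

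**Proof.** Given the past, the deviator's action is independent of the mediator's current coins. In an open round, a pending joint action is therefore played with probability at least $\delta/k$, and it is never pending again. The set $S$ only grows, so it takes at most $k$ nonempty values. Thus at most $J$ joint actions are ever pending in a run. This proves the first assertion.

In a round that is not open, his action belongs to $S$ and its row in $S\times F_{i,S}$ is fully known. Replacing unknown entries by 0 can only lower the value of this matrix game, so that value is at most $P_i$. By the minimax theorem, the mediator's minimax distribution holds the known row to at most $P_i$. The mediator uses this distribution with probability at least $1-\delta$. □

To finish the proof of Claim 1, condition on a representative $Q$. An obedient player $i$ has expected total payoff at least $t\,u_i(\mu)-J$ over $t$ rounds.

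Now let him deviate. Whether a round belongs to the *Play* phase is decided before its recommendation is drawn. In each such round, the recommended joint action has conditional expected payoff $u_i(\mu)$. His actual payoff differs from the recommended one in at most one of these rounds, when he first disobeys. The remaining rounds belong to exploration or punishment. By Lemmas A.3 and A.4, his expected total payoff is at most

$$t\,(u_i(\mu)+8\delta)+J+1+kJ/\delta.$$

His average gain is therefore at most $8\delta+2kJ/(\delta t)\le9\delta$. By Lemma A.1, nonrepresentative samples add at most $\delta$. □
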